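# A Short Proof of the Regret Bounds for Stackelberg Games with Side Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Harris, Wu and Balcan showed that the leader of a repeated Stackelberg game with side information cannot avoid linear regret when an adversary controls both the contexts and the followers, but can when either sequence is i.i.d. We give a short, self-contained proof, in which the leader discards each past follower with probability one half and plays greedily against the rest. Against adversarial followers, the analysis consists of swapping the coins of two followers of the same type. The same lemma handles bandit feedback. We recover or improve every rate in the original paper but one: the full-feedback bound in terms of the number of follower actions, which we show is false.

## 1 Introduction

In a *Stackelberg game*, a *leader* announces a mixed strategy and a *follower* replies with a best response. Such games are a standard model for security, where an attacker can study a patrol schedule before choosing a target [Tam]. The value of a target may change with the weather or the traffic, and the defender rarely knows which attacker will come next.

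Harris, Wu and Balcan [HWB] model both effects. In each of $T$ rounds a public *context* determines the payoffs, and the follower has one of $K$ *types*. Their main result is a dichotomy: no-regret learning is impossible if contexts and types are both adversarial, and possible if either is stochastic. Their upper bounds use the geometry of best-response polytopes, Hedge over a grid of policies, barycentric spanners, and four separate algorithms.

**Overview of our results.** We prove the dichotomy with one algorithm for each feedback model. Both play greedily against a random subsample of the past. For i.i.d. followers, the analysis is a variance computation. Our main observation (Lemma 4.3) is that a symmetry reduces adversarial followers to a variance computation too. The regret in round $t$ is controlled by the correlation between the $t$-th sampling coin and a function of the subsample. That function cannot distinguish followers of the same type, so the coin may be replaced by the average of all their coins, which is small.

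| Setting | Stated in [HWB] | Proved here |
|---|---|---|
| Both sequences adversarial | $\Omega(T)$ | at least $T/2$ |
| Stochastic followers, full feedback | $O(\min\{K,A_f\}\sqrt{T\log T})$ | $3\sqrt{KT}+2$ |
| Stochastic contexts, full feedback | $O(\sqrt{KT\log T}+K)$ | $2\sqrt{KT}+1$ |
| Stochastic followers, bandit feedback | $O((KA_fT)^{2/3}\log^{1/3}T)$ | $5(KT)^{2/3}+2$ |
| Stochastic contexts, bandit feedback | $O(KA_f^{1/3}T^{2/3}\log^{1/3}T)$ | $4KT^{2/3}+1$ |

*Table 1: Expected regret against a fixed policy. Here $A_f$ is the number of follower actions. No algorithm attains the $A_f$ branch of the minimum (Proposition 4.5).*

We make no assumptions beyond those of [HWB]. Our algorithms differ from theirs, and Appendix B.4 recovers the guarantees for their two full-feedback algorithms as well.

**Related work.** Balcan et al. [BBHP] introduced the problem without contexts. Representing a strategy by its vector of utilities against the $K$ types is the approach of Bernasconi et al. [B+23] and Balcan et al. [B+26]. The latter obtain $\tilde O(\mathrm{poly}(K)\sqrt T)$ bandit regret with contexts. This is better in $T$ than Table 1, but rests on the analyses of linear contextual bandit algorithms.

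Our full-feedback algorithm is *sampled fictitious play*, a relative of dropout [vEKW]. Li and Tewari [LT] bound its regret by $O(n^2\sqrt{T\log\log T})$ for $n$ actions. Like them, we begin with the be-the-leader inequality [Han, KV]. They continue with Littlewood–Offord theory, where we use a swap in the spirit of leave-one-out arguments [HLW].

The shortest alternative routes we know use other perturbations. Daskalakis and Syrgkanis [DS] obtain regret $2\sqrt{KT}$ without contexts by adding geometrically many fake followers. Luo et al. [LSS] and Dewasurendra [Dew] prove $O(\sqrt{KT})$ bounds for forecasting $K$ outcomes. The proof in [Dew] is closest to ours: it reweights the past at random and ends with the same sum (2). Any of these can be combined with an independent copy of the context, a device we take from Neu and Valko [NV], to give the third row of Table 1 up to constants.

Our contribution is therefore the argument rather than that rate. Those proofs need a stability estimate for a particular noise law. They also need either a noise penalty that is tuned against stability or, in [Dew], an integration-by-parts identity for Dirichlet averages. The swap replaces both steps. It never examines the law of the subsample, which is why it applies unchanged under bandit feedback.

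The remaining ingredients are standard, and we prove them where they are used. They are the bisection adversary for thresholds [Lit], the $\ell_1$ analysis of greedy play (see [HWB, PLHP]), and optimal design [KW].

## 2 Setting and background

**Notation.** We write $[K]=\{1,\dots,K\}$, $y[i]$ for the $i$-th coordinate of $y$, $e_i$ for the $i$-th basis vector, and $a^+=\max\{a,0\}$. Complete proofs appear in the appendices.

**The model.** The leader and the follower have finite action sets $\mathcal A$ and $\mathcal A_f$. In round $t$ the leader sees a context $z_t\in\mathcal Z$ and commits to $x_t\in\Delta(\mathcal A)$. A follower of type $f_t\in[K]$ plays the best response $b_{f_t}(z_t,x_t)$, with ties broken in a fixed order. The leader's utility, averaged over the mixed strategy, is $u(z_t,x_t,b_{f_t}(z_t,x_t))\in[0,1]$.

The leader knows $u$ and $b_1,\dots,b_K$. After the round, the leader observes $f_t$ under *full feedback*, and only the follower's action under *bandit feedback*.

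A *stochastic* sequence is drawn i.i.d. from an unknown law. A *non-adaptive* adversary fixes its sequence in advance. An *adaptive* adversary may use everything that happened in earlier rounds, but not the random draws of the current round.

Define the *utility vector*
$$v(z,x):=\big(u(z,x,b_i(z,x))\big)_{i\in[K]}\in[0,1]^K.$$

**Definition 2.1 (Regret).** The regret against a policy $\pi:\mathcal Z\to\Delta(\mathcal A)$ is
$$R_\pi(T):=\sum_{t=1}^T\big(v(z_t,\pi(z_t))[f_t]-v(z_t,x_t)[f_t]\big).$$

For stochastic followers, [HWB] compare with the best policy for the law of the types, which is a fixed policy. For stochastic contexts, they compare with the best policy for the law of the contexts and the *histogram* $N:=\sum_t e_{f_t}$. This policy is also fixed unless the adversary is adaptive. Theorem 4.4 covers that case too.

**Definition 2.2 (Greedy strategy).** For $w\in\mathbb R^K$, let $\Phi_z(w):=\sup_x\langle w,v(z,x)\rangle$. Fix a strategy $x(z,w)$ whose utility vector $g_z(w):=v(z,x(z,w))$ satisfies
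$$\langle w,g_z(w)\rangle\ge\Phi_z(w)-1/T.$$

The slack is there because the supremum need not be attained. As usual, utilities, policies and these choices are taken to be measurable in $z$. Since utilities lie in $[0,1]$,
$$\Phi_z(y)\le\sum_i y[i]^+.\tag{1}$$

## 3 On linear regret in the fully adversarial setting

An adversary who controls both sequences can toss a coin for each type and still keep the types consistent with a threshold on the contexts. It places each context at the midpoint of the interval of thresholds that remain possible.

**Theorem 3.1.** There is a game with $\mathcal Z=[0,1]$, two types and two actions per player with the following property. For every algorithm and every $T$, some fixed sequence of contexts and types gives $\mathbb E[R_\pi(T)]\ge T/2$ for a threshold policy $\pi$.

## 4 Restricting the adversary to one sequence

Under full feedback, the same algorithm works whichever sequence is stochastic.

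> **Algorithm 1 (Full feedback).** In round $t$, toss fresh fair coins $\xi_1,\dots,\xi_{t-1}\in\{0,1\}$. Set $W_t=2\sum_{s<t}\xi_se_{f_s}$ and play $x(z_t,W_t)$.

### 4.1 Stochastic follower types and adversarial contexts

A greedy leader loses no more than the error in estimating the law of the types.

**Lemma 4.1.** Let $W_1,\dots,W_T$ be bounded random vectors. Suppose that each $f_t$ has law $p$ and is independent of $(z_t,W_t)$. Put $\hat p_t=W_t/(t-1)$. Then playing $x(z_t,W_t)$ gives, for every policy $\pi$,
$$\mathbb E[R_\pi(T)]\le2+\sum_{t=2}^T\mathbb E\big[\Phi_{z_t}(p-\hat p_t)+\Phi_{z_t}(\hat p_t-p)\big].$$

**Theorem 4.2.** If the types are stochastic and an adaptive adversary chooses the contexts, then Algorithm 1 has $\mathbb E[R_\pi(T)]\le3\sqrt{KT}+2$ for every policy $\pi$.

### 4.2 Stochastic contexts and adversarial follower types

Fix a sequence of types. Let $I_t=\{s\le t:f_s=f_t\}$ and $m_t=|I_t|$. Grouping the rounds by type and applying Cauchy–Schwarz gives
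$$\sum_{t=1}^T\frac1{\sqrt{m_t}}\le2\sum_{i=1}^K\sqrt{N[i]}\le2\sqrt{KT}.\tag{2}$$

We state the key lemma in a form that Section 5 can reuse. A *report* of type $i$ is a finitely supported random vector $G$ such that $\mathbb E\langle G,v\rangle=v[i]$ for every utility vector $v$. For Algorithm 1, take $G_t=e_{f_t}$ and $\gamma=1/2$ below, so that $\sigma_t=\pm2$.

**Lemma 4.3 (Swapping).** Fix a context $z$ and types $f_1,\dots,f_T$. Let $\xi_t\sim\mathrm{Bernoulli}(\gamma)$ with $0<\gamma<1$, and let $G_t$ be a report of type $f_t$ whose law depends only on $f_t$. Suppose that all these variables are independent. Put
$$W_t=\frac1\gamma\sum_{s<t}\xi_sG_s,\qquad\sigma_t=\frac{\xi_t}{\gamma}-\frac{1-\xi_t}{1-\gamma}.$$
Then
$$\Phi_z(N)-\sum_{t=1}^T\mathbb E\,g_z(W_t)[f_t]\;\le\;1+\sum_{t=1}^T\mathbb E\,\Phi_z\Big(\frac1{m_t}\sum_{s\in I_t}\sigma_sG_s\Big).$$

To see why, consider the payoff in round $t$ of the greedy strategy computed *after* that round. Summed over the rounds with $\xi_t=1$ and rescaled, it dominates the benchmark. In the rounds with $\xi_t=0$ it is the leader's own payoff, since nothing was added to the sample. The regret is therefore bounded by correlations with the $\sigma_t$, and all coins in $I_t$ have the same correlation.

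The lemma holds for every context and every sequence of types. Averaging it over a random context gives the following theorem.

**Theorem 4.4.** If the contexts are stochastic and an adaptive adversary chooses the types, then Algorithm 1 has $\mathbb E[R_\pi(T)]\le2\sqrt{KT}+1$ for every policy $\pi$.

Moreover, let $(\pi_n)$ be any fixed family of policies indexed by histograms. Against the policy $\pi_N$ selected in hindsight,
$$\mathbb E[R_{\pi_N}(T)]\le2\sqrt{KT}+1+\sqrt{KT\log(T+1)/2}.$$

### 4.3 Dependence on the number of follower actions

For stochastic types, [HWB, Corollary 4.8] also states the bound $O(A_f\sqrt{T\log T})$, with an absolute constant, for all $K\le T$. Its proof applies a concentration bound for a fixed strategy to the greedy strategy, which depends on the same sample. No other proof or algorithm can repair this.

**Proposition 4.5.** For every even $T$ there is a game with one context, $K=T$ and $A_f=2$ in which every algorithm has $\mathbb E[R_\pi(T)]\ge T/8$ for some law of the types and some policy $\pi$.

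If the constant is allowed to depend on the game, the stated bound follows from Theorem 4.2.

## 5 Extension to bandit feedback

As in [HWB], we now assume that the followers' utilities do not depend on the context, and we write $b_i(x)$.

For a strategy $x$ and a set $S\subseteq\mathcal A_f$, define the *test*
$$h_{x,S}:=\big(\mathbf 1\{b_i(x)\in S\}\big)_{i\in[K]}.$$
Playing $x$ in round $t$ reveals $h_{x,S}[f_t]$. Let $H\subseteq\{0,1\}^K$ be the set of tests and $L$ its span. We write $M^\dagger$ for the pseudoinverse of $M$, and $\|y\|_M=\sqrt{y^\top My}$.

**Lemma 5.1.** Every utility vector lies in $L$. There is a law $\mu$ on $H$ such that $M=\mathbb E_{h\sim\mu}[hh^\top]$ has range $L$ and
$$h^\top M^\dagger h\le K\quad(h\in H),\qquad\Phi_z(y)\le\sqrt K\,\|y\|_M\quad(z\in\mathcal Z,\ y\in\mathbb R^K).$$

The exploration rounds already form a random subsample of the past, so ordinary $\varepsilon$-greedy play suffices.

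> **Algorithm 2 (Bandit feedback).** Start with $W_1=0$. In round $t$, draw $\xi_t\sim\mathrm{Bernoulli}(\gamma)$ and $h_t\sim\mu$ independently.
>
> - If $\xi_t=0$, play $x(z_t,W_t)$ and set $W_{t+1}=W_t$.
> - If $\xi_t=1$, play a strategy that reveals $h_t[f_t]$, and set $W_{t+1}=W_t+\gamma^{-1}h_t[f_t]\,M^\dagger h_t$.

**Theorem 5.2.** For every policy $\pi$, Algorithm 2 satisfies the following.

1. With stochastic types, adaptive adversarial contexts and $\gamma=\min\{\frac12,K^{2/3}T^{-1/3}\}$, we have $\mathbb E[R_\pi(T)]\le5(KT)^{2/3}+2$.
2. With stochastic contexts, non-adaptive adversarial types and $\gamma=\min\{\frac12,KT^{-1/3}\}$, we have $\mathbb E[R_\pi(T)]\le4KT^{2/3}+1$.

The two parts follow from Lemmas 4.1 and 4.3 respectively.

## 6 Conclusion

Greedy play on a random subsample gives no-regret learning in all four settings of [HWB]. Adversarial followers require only one additional idea, that followers of the same type are interchangeable. We close with two questions.

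1. **Adaptive followers under bandit feedback.** Algorithm 1 resists an adaptive adversary by tossing all its coins again in each round. Exploration coins cannot be tossed again. Can the swap be made to work regardless?
2. **Faster bandit rates.** Is there a comparably short, self-contained proof of the $\tilde O(\sqrt T)$ bounds of [B+26]?

## A Appendix for Section 3: On linear regret in the fully adversarial setting

*Proof of Theorem 3.1.* Label the types and both players' actions by $\pm1$. Each type has its own label as a strictly dominant action. The leader earns $1$ for matching the follower's action and $0$ otherwise.

Let $f_1,\dots,f_T$ be independent fair signs, and put
$$z_t=\tfrac12-\sum_{s<t}2^{-s-1}f_s\in(0,1),\qquad\theta=z_{T+1}.$$
Then $z_t-\theta=\sum_{s=t}^T2^{-s-1}f_s$ has sign $f_t$, so the policy with threshold $\theta$ earns $T$. On the other hand, $f_t$ is independent of everything the leader sees before playing in round $t$, so the leader earns $T/2$ in expectation. Hence some fixed choice of the signs gives expected regret at least $T/2$. ∎

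## B Appendix for Section 4: Restricting the adversary to one sequence

Let $Y_1,\dots,Y_m$ be i.i.d. random vectors, and let $\|\cdot\|$ be a seminorm given by a positive semidefinite quadratic form. Jensen's inequality and additivity of variance give
$$\mathbb E\Big\|\frac1m\sum_{s=1}^mY_s-\mathbb EY_1\Big\|\le\sqrt{\mathbb E\|Y_1\|^2/m}.\tag{3}$$

### B.1 Stochastic follower types and adversarial contexts

*Proof of Lemma 4.1.* Round 1 contributes at most $1$. For $t\ge2$, write $v=v(z_t,\pi(z_t))$ and $g=g_{z_t}(W_t)$. By independence, round $t$ contributes the expectation of
$$\langle p,v-g\rangle=\langle\hat p_t,v-g\rangle+\langle p-\hat p_t,v\rangle+\langle\hat p_t-p,g\rangle.$$
By Definition 2.2, the three terms are at most $1/T$, $\Phi_{z_t}(p-\hat p_t)$ and $\Phi_{z_t}(\hat p_t-p)$. ∎

*Proof of Theorem 4.2.* By (1), the $t$-th summand in Lemma 4.1 is at most
$$\mathbb E\|\hat p_t-p\|_1\le\sqrt K\,\mathbb E\|\hat p_t-p\|_2.$$
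The vector $\hat p_t$ is the average of the $t-1$ i.i.d. vectors $2\xi_se_{f_s}$, which have mean $p$ and expected squared norm $2$. By (3), the summand is at most $\sqrt{2K/(t-1)}$. These bounds sum to at most $2\sqrt{2KT}\le3\sqrt{KT}$. ∎

### B.2 Stochastic contexts and adversarial follower types

*Proof of Lemma 4.3.* We omit the subscript $z$.

*Heads.* By Definition 2.2,
$$\Phi(W_{t+1})-\tfrac1T\le\langle W_{t+1},g(W_{t+1})\rangle\le\Phi(W_t)+\tfrac{\xi_t}{\gamma}\langle G_t,g(W_{t+1})\rangle.$$
Also $\Phi(W_1)=0$, and $\langle N,v\rangle=\mathbb E\langle W_{T+1},v\rangle$ for every utility vector $v$. Summing over $t$ therefore gives
$$\Phi(N)\le\mathbb E\,\Phi(W_{T+1})\le1+\sum_t\mathbb E\Big[\tfrac{\xi_t}{\gamma}\langle G_t,g(W_{t+1})\rangle\Big].\tag{4}$$

*Tails.* If $\xi_t=0$, then $W_{t+1}=W_t$. Since $\xi_t$, $G_t$ and $W_t$ are independent,
$$\mathbb E\,g(W_t)[f_t]=\mathbb E\Big[\tfrac{1-\xi_t}{1-\gamma}\langle G_t,g(W_{t+1})\rangle\Big].\tag{5}$$
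By (4) and (5), the left side of the lemma is at most $1+\sum_t\mathbb E\langle\sigma_tG_t,g(W_{t+1})\rangle$.

*Swap.* For $s\in I_t$, exchanging $(\xi_s,G_s)$ with $(\xi_t,G_t)$ preserves the joint law and leaves $W_{t+1}$ unchanged. Hence
$$\mathbb E\langle\sigma_tG_t,g(W_{t+1})\rangle=\mathbb E\Big\langle\frac1{m_t}\sum_{s\in I_t}\sigma_sG_s,\ g(W_{t+1})\Big\rangle\le\mathbb E\,\Phi\Big(\frac1{m_t}\sum_{s\in I_t}\sigma_sG_s\Big).\qquad∎$$

*Proof of Theorem 4.4.* For a fixed context and fixed types, let $a(z;f_1,\dots,f_t)$ be the mean of $g_z(W_t)[f_t]$ over the coins. This mean is the same whether the coins are reused between rounds or tossed afresh.

Apply Lemma 4.3 with $G_s=e_{f_s}$ and $\gamma=1/2$. The argument of $\Phi_z$ on its right side is $\bar\sigma e_{f_t}$, where $\bar\sigma$ is the average of $m_t$ independent uniform variables in $\{-2,2\}$. By (1) and (3),
$$\mathbb E\,\Phi_z(\bar\sigma e_{f_t})\le\mathbb E\,\bar\sigma^+=\tfrac12\mathbb E|\bar\sigma|\le m_t^{-1/2}.$$
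So by (2), for every context and every sequence of types,
$$\sum_ta(z;f_1,\dots,f_t)\ge\Phi_z(N)-2\sqrt{KT}-1.$$

Now let $z$ be a random context independent of the whole game. The context $z_t$ and the coins of round $t$ are independent of each other and of $(f_1,\dots,f_t)$. Thus the leader's expected total utility is
$$\mathbb E\sum_ta(z;f_1,\dots,f_t)\ge\mathbb E\,\Phi_z(N)-2\sqrt{KT}-1.$$
For the same reason, a fixed policy $\pi$ earns $\mathbb E\langle N,v(z,\pi(z))\rangle\le\mathbb E\,\Phi_z(N)$. This proves the first claim.

For the second claim, define for each histogram $n$
$$S_n=\sum_t\Big(v(z_t,\pi_n(z_t))[f_t]-\mathbb E_z\,v(z,\pi_n(z))[f_t]\Big).$$
The policy $\pi_N$ earns at most $\mathbb E\,\Phi_z(N)+\mathbb E\max_nS_n$ in expectation. Given the past and $f_t$, the $t$-th term of $S_n$ has mean zero and lies in an interval of length one. Hoeffding's lemma bounds the moment generating function of such a variable by $e^{\lambda^2/8}$, so $\mathbb Ee^{\lambda S_n}\le e^{\lambda^2T/8}$. There are at most $(T+1)^K$ histograms, so for every $\lambda>0$,
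$$\mathbb E\max_nS_n\le\frac1\lambda\log\sum_n\mathbb Ee^{\lambda S_n}\le\frac{K\log(T+1)}\lambda+\frac{\lambda T}8.\tag{6}$$
The best $\lambda$ gives $\sqrt{KT\log(T+1)/2}$. ∎

### B.3 Dependence on the number of follower actions

*Proof of Proposition 4.5.* Let $T=K=2m$, $\mathcal A=[K]$ and $\mathcal A_f=\{0,1\}$. The leader's utility equals the follower's action. Type $i$ receives $1/m$ from action $0$. From action $1$ it receives $1$ if the leader's action is $i$, and $0$ otherwise. Ties go to action $1$. Thus type $i$ plays $1$ exactly when $x[i]\ge1/m$, which holds for at most $m$ types.

Split the types into $m$ pairs, and form $S$ by choosing one type from each pair uniformly and independently. Draw the followers uniformly from $S$. The uniform strategy on $S$ earns $1$ in every round, so no round has negative regret against it.

Given the history before round $t$, each type already seen has probability $1/m$ of coming next, and every other type has probability at most $1/(2m)$. The leader therefore earns at most $\frac12+\frac{t-1}{2m}$ in expectation. Averaged over $S$, the regret is at least
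$$\sum_{t=1}^m\Big(\frac12-\frac{t-1}{2m}\Big)=\frac{m+1}4\ge\frac T8,$$
so the same holds for some fixed $S$. ∎

### B.4 The full-feedback algorithms of [HWB]

Nothing in Table 1 depends on this subsection, which only condenses the original arguments.

Partition the strategies into polyhedral cells according to the responses of the $K$ types. The algorithms of [HWB] optimize over a finite set $\mathcal E_z$. For each vertex of the closure of a cell, this set contains a point of the cell within $\ell_1$-distance $1/T$. Since $v(z,\cdot)$ is linear on each cell, maximizing over $\mathcal E_z$ comes within $1/T$ of $\Phi_z(w)$ for every probability vector $w$.

Their Theorem 4.6 concerns greedy play on $\mathcal E_{z_t}$ with an arbitrary estimate of the law of the follower's response. Compare the point played with the best point of $\mathcal E_{z_t}$, and add and subtract their estimated utilities as in Lemma 4.1. The estimated difference is nonpositive, and each of the two estimation errors is at most the corresponding total variation distance. So the regret is at most $1$ plus the expected sum of these distances, which implies their bound. For the empirical law of the types, (3) bounds this sum by $O(\sqrt{KT})$.

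Their Theorem 4.11 runs Hedge on the policies $\pi_n$ that maximize $\langle n/T,v(z,\cdot)\rangle$ over $\mathcal E_z$. Hedge with $J$ experts has expected regret $O(\sqrt{T\log J})$ against the best expert in hindsight. It therefore comes within $O(\sqrt{KT\log T})$ of $\pi_N$. That policy earns at least $\mathbb E\,\Phi_z(N)-1-\mathbb E\max_n(-S_n)$, and (6) applies equally to $-S_n$. The upper bounds on the comparator in Appendix B.2 then give their rate.

## C Appendix for Section 5: Extension to bandit feedback

*Proof of Lemma 5.1.* Choose $\mu$ to maximize the determinant of $M$ as an operator on $L$. The maximum exists because $H$ is finite, and it is positive because $H$ spans $L$. For $h\in H$, optimality gives
$$0\ge\frac{d}{d\varepsilon}\Big|_{\varepsilon=0}\log\det\nolimits_L\big((1-\varepsilon)M+\varepsilon hh^\top\big)=h^\top M^\dagger h-\dim L.$$
Hence $h^\top M^\dagger h\le K$. By Cauchy–Schwarz, $\langle y,h\rangle=y^\top M(M^\dagger h)\le\sqrt K\,\|y\|_M$.

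The remaining claims follow because every utility vector is an average of tests:
$$v(z,x)=\int_0^1h_{x,\{a\,:\,u(z,x,a)>r\}}\,dr.\qquad∎$$

*Proof of Theorem 5.2.* If $\gamma=1/2$, the claimed bound exceeds $T$. So assume $\gamma<1/2$.

Define $G_t=h_t[f_t]\,M^\dagger h_t$ in every round, whether or not it is observed. Given $f_t$, its mean is $M^\dagger Me_{f_t}$, the orthogonal projection of $e_{f_t}$ onto $L$. Utility vectors lie in $L$, so $G_t$ is a report of type $f_t$. Moreover,
$$\|G_t\|_M^2\le K,\qquad W_t=\frac1\gamma\sum_{s<t}\xi_sG_s.$$
The leader earns at least $g_{z_t}(W_t)[f_t]-\xi_t$ in round $t$, so exploration adds at most $\gamma T$ to the expected regret.

*Part 1.* The vectors $\xi_sG_s/\gamma$ are i.i.d., with expected squared seminorm at most $K/\gamma$. Their mean differs from $p$ by a vector in $L^\perp=\ker M$. By (3),
$$\mathbb E\|\hat p_t-p\|_M\le\sqrt{\frac{K}{\gamma(t-1)}}.$$
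Lemmas 4.1 and 5.1 now give
$$\mathbb E[R_\pi(T)]\le\gamma T+2+4K\sqrt{T/\gamma}=5(KT)^{2/3}+2.$$

*Part 2.* The types are fixed, so the $W_t$ are independent of all contexts. In the expected regret we may therefore replace every $z_t$ by a single independent context $z$, and apply Lemma 4.3 for each value of $z$.

The vectors $\sigma_sG_s$ with $s\in I_t$ are i.i.d. with mean zero, and $\mathbb E\sigma_s^2=\frac1\gamma+\frac1{1-\gamma}\le\frac2\gamma$. By Lemma 5.1 and (3), the $t$-th summand on the right side of Lemma 4.3 is at most $K\sqrt{2/(\gamma m_t)}$. Using (2),
$$\mathbb E[R_\pi(T)]\le\gamma T+1+2\sqrt2\,K^{3/2}\sqrt{T/\gamma}\le4KT^{2/3}+1.\qquad∎$$
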